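# The multi-class Euclidean distance classifier for heavy-tailed data: the range of normal approximation and a Fréchet correction beyond it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe, Seo and Hyodo [17] proved joint asymptotic normality of the Euclidean distance discriminant functions for a fixed number $q$ of classes, assuming independent components with four moments. We study the same model, with comparable sample sizes and covariance matrices, under $\nu>2$ moments and for growing $q$. We first prove a finite-sample bound for the normal approximation. For non-spiked covariance matrices and spread-out mean differences, its main term is $q/\{(np)^{\nu/2-1}\log^{\nu/2}(np)\}$, where $n$ is the sample size per class and $p$ is the dimension. This term is of optimal order. We then identify the distribution beyond the normal range, for components with balanced power tails, eigenvalues bounded by a multiple of their root mean square, spread-out mean differences and polynomial growth of $n$ and $q$ in $p$. It is a normal vector minus independent Fréchet variables with explicit scales. This gives an approximation of the misclassification probability that remains valid where the error of the normal approximation tends to one.

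AMS 2020 *Mathematics Subject Classification.* 62H30, 62E20, 60F10.

*Key words and phrases.* Asymptotic normality, Euclidean distance-based classifier, heavy tails, many classes, probability of misclassification.

## §1. Introduction

We consider assigning a $p$-dimensional observation $X$ to one of $q$ populations. Population $j$ supplies a training sample of size $n_j\ge2$, with sample mean $\bar X_j$ and sample covariance matrix $S_j$. The Euclidean distance classifier selects population 1 when all the functions
$$U_{j1}=\|X-\bar X_j\|^2-\|X-\bar X_1\|^2-\frac{\operatorname{tr}S_j}{n_j}+\frac{\operatorname{tr}S_1}{n_1},\qquad j=2,\dots,q,$$
are positive. If $X$ comes from population 1, the misclassification probability is
$$e_1=1-\Pr(U_{j1}>0,\ j=2,\dots,q).$$

Aoshima and Yata [2, 3] established asymptotic normality of a single $U_{j1}$, and Watanabe et al. [16] estimated $e_1$ for two classes. Watanabe, Seo and Hyodo [17] obtained joint normality of $(U_{21},\dots,U_{q1})$, and hence an approximation of $e_1$ itself. Their theorem assumes four moments, fixes $q$ and gives no rate. For many normal populations, Abramovich and Pensky [1] found separation conditions for accurate classification.

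General results also bear on this problem. Chernozhukov et al. [6, 7, 8] bounded the error of normal approximation over rectangles for sums of independent vectors. The sharp bounds in [8] use moments of the largest coordinate, and they lose powers of $\log q$ when only coordinatewise moments are given. Koike [12] treated homogeneous sums under exponential-type tail conditions. Zhang and Wu [18] and Kock and Preinerstorfer [11] showed that, for sample means with $\nu$ moments, normal approximation of the maximum can fail once the dimension exceeds roughly $n^{\nu/2-1}$. The $U_{j1}$, however, are quadratic statistics that share one heavy-tailed test observation, and this observation affects both the critical number of classes and the limit law.

We improve the theorem of [17] in two steps. Throughout, the sample sizes are comparable to $n=n_1$ and the covariance matrices are comparable to each other.

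Theorem 1 is a finite-sample bound for every $q$ under $\nu>2$ moments, and it contains the theorem of [17]. For non-spiked covariance matrices and spread-out mean differences, with $\log q$ below a small power of $\min(n,p)$, it gives normality when
$$q=o\{(np)^{\nu/2-1}\log^{\nu/2}(np)\}.$$
This range cannot be enlarged over the class of distributions with bounded $\nu$-th moment.

Theorem 2 goes past the normal range. It assumes balanced power tails of index $\nu$, as for Student's $t_\nu$, together with conditions (C2)–(C4) below on the growth, the eigenvalues and the means. For every polynomial growth of $q$, it approximates the standardized discriminant functions by a normal vector minus independent Fréchet variables. When the mean differences are moderate, it follows that normality holds if and only if $q=o\{(np\log p)^{\nu/2-1}\}$.

The proofs use the independence of the class scores given $X$, which Zheng et al. [19] exploited for extrapolating accuracy. They also use the classical principle that the tail of a heavy-tailed sum is a normal tail plus the contribution of one large summand (see Nagaev [13], and Peligrad et al. [14] for weighted sums).

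Section 2 contains the theorems and their proofs. Section 3 works out two examples, and Section 4 concludes.

## §2. Main results

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\nu$ for the $\ell_\nu$ norm, and $\bar\Phi=1-\Phi$. Put
$$m=\log(4q),\qquad L=\log(qn),\qquad \bar x=\max(1,x).$$
For random vectors in $\mathbb R^{q-1}$, let
$$d(Y,Y')=\sup_{x\in\mathbb R^{q-1}}|\Pr(Y>-x)-\Pr(Y'>-x)|,$$
where the inequalities are coordinatewise. Positive constants $C,c$ depend only on the constants $\nu,K,c_0$ below. Under (C1)–(C4) they may also depend on the component distribution and on the constants in those conditions.

### 2.1. The model and a decomposition of the discriminant functions

Let $X=\mu_1+\Sigma_1^{1/2}Z_0$ and $X_{ji}=\mu_j+\Sigma_j^{1/2}Z_{ji}$. All components of the vectors $Z_0,Z_{ji}$ are independent, with mean 0 and variance 1. Put $f=\|\Sigma_1\|_F>0$ and $\lambda=\max_j\|\Sigma_j\|$. We always assume, for all $j$,

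(B1) $c_0^{-1}\le n_j/n\le c_0$;

(B2) $\|\Sigma_j\|_F\le c_0f$ and $\operatorname{tr}(\Sigma_1\Sigma_j)\ge f^2/c_0$.

For $\nu>2$, the moment condition is

(M$_\nu$) every component has $\nu$-th absolute moment at most $K$.

For $j=1,\dots,q$, define $\delta_j=\mu_1-\mu_j$ and
$$a_j=\Sigma_1^{1/2}\delta_j,\qquad b_j=\Sigma_j^{1/2}\delta_j,\qquad B_j=\Sigma_j^{1/2}\Sigma_1^{1/2},\qquad u_j=b_j+B_jZ_0.$$
Expanding the squared distances gives
$$U_{j1}=\|\delta_j\|^2+2a_j^\top Z_0+V_j-V_1,\qquad V_j=-2u_j^\top\bar Z_j+Q_j,\tag{2.1}$$
where
$$Q_j=\frac1{n_j(n_j-1)}\sum_{i\ne i'}Z_{ji}^\top\Sigma_jZ_{ji'}.$$
Given $Z_0$, the variables $V_1,\dots,V_q$ are independent and centered. We have
$$\beta_j^2:=\mathrm E\|u_j\|^2=\|b_j\|^2+\operatorname{tr}(\Sigma_1\Sigma_j),\qquad s_j^2:=\operatorname{var}V_j=\frac{4\beta_j^2}{n_j}+\frac{2\|\Sigma_j\|_F^2}{n_j(n_j-1)},$$
and $\sigma_j^2:=\operatorname{var}U_{j1}=4\|a_j\|^2+s_j^2+s_1^2$.

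Let $g_0\sim\mathcal N_p(0,I)$ and $g_1,\dots,g_q\sim\mathcal N(0,1)$ be independent of each other and of the data. For $j\ge2$, put
$$T_j=\frac{U_{j1}-\|\delta_j\|^2}{\sigma_j},\qquad G_j=\frac{2a_j^\top g_0+s_jg_j-s_1g_1}{\sigma_j}.$$
Then $G\sim\mathcal N_{q-1}(0,R)$, where $R=\operatorname{cov}T$. The off-diagonal covariances in [17] omit $\operatorname{var}Q_1$, which changes the entries of $R$ by $O(1/n)$.

We also use $v_j=2\|u_j\|/\sqrt{n_j}$ and the intermediate vector
$$T_j^\circ=(2a_j^\top Z_0+v_jg_j-v_1g_1)/\sigma_j .$$

Choose any matrix $M$ with $M\succeq B_j^\top B_j$ for all $j$. Examples are $\lambda^2I$, $\lambda\Sigma_1$ and $\sum_jB_j^\top B_j$. Define
$$\theta=\frac{(\operatorname{tr}M^{\nu/2})^{2/\nu}}{f^2},\qquad \alpha_\gamma=\sum_{k=1}^p\max_{j\ge2}\Big|\frac{a_{jk}}{\sigma_j}\Big|^\gamma,\qquad \alpha=\alpha_{\min(\nu,3)},$$
$$\tau=n^{1-\nu/2}\Big\{\theta^{\nu/2}+\max_j\Big(\frac{\operatorname{tr}\Sigma_j^\nu}{f^\nu}+\frac{\|b_j\|_\nu^\nu}{\beta_j^\nu}\Big)\Big\}.$$
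Here $\theta$ measures how spiked the covariance matrices are, and $\alpha$ measures how concentrated the mean differences are. If $p\lambda^2=O(f^2)$ and $\max_j\|b_j\|_\infty=O(\lambda)$, the choice $M=\lambda^2I$ gives
$$\theta\asymp p^{2/\nu-1},\qquad \tau\asymp(np)^{1-\nu/2}.\tag{2.2}$$

### 2.2. Auxiliary lemmas

**Lemma 1.** *Let $\pi_j,\pi_j'\in[0,1]$ satisfy $|\pi_j'-\pi_j|\le\epsilon\pi_j+\eta_j$, where $0\le\epsilon\le1/2$ and $\eta_j\ge0$. Then*
$$\Big|\prod_j(1-\pi_j')-\prod_j(1-\pi_j)\Big|\le2\epsilon+\sum_j\eta_j.$$

*Proof.* Moving $\pi_j'$ towards $\pi_j$ by at most $\eta_j$ reduces the claim to the case $\eta_j=0$. Along the segment from $\pi$ to $\pi'$, the derivative of the product then has modulus at most $2\epsilon\sum_j(\pi_j/2)\prod_{k\ne j}(1-\pi_k/2)$. The sum is the probability of exactly one success in independent trials, so it is at most 1. □

The next lemma is a version of the tail expansions in [13, 14]. We prove it because we need uniformity over signed weights. Put
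$$\Psi_t(x)=\bar\Phi(x)+t\bar x^{-\nu}.$$

**Lemma 2.** *Let $\zeta_i$ be independent, with mean 0, variance 1 and $\Pr(|\zeta_i|>u)\le Ku^{-\nu}$ for $u>0$. Let $W=\sum w_i\zeta_i$, where $\sum w_i^2=1$, and put $t=\sum|w_i|^\nu$. The following hold uniformly in $x\in\mathbb R$ and in the weights.*

(a) *If $t\le c$, then $|\Pr(W\ge x)-\bar\Phi(x)|\le Ct^c\bar\Phi(x)+Ct/\log^{\nu/2}(1/t)$.*

(b) *If the $\zeta_i$ have a fixed common law with $u^\nu\Pr(\pm\zeta_i>u)\to\kappa>0$, then $\Pr(W\ge x)=(1+o(1))\Psi_{\kappa t}(x)$ as $t\to0$.*

(c) *If $g\sim\mathcal N(0,1)$ is independent of $Y$, where $\Pr(Y\le y)=\exp(-y^{-\nu})$ for $y>0$, then $\Pr(g+t^{1/\nu}Y\ge x)=(1+o(1))\Psi_t(x)$ as $t\to0$.*

*Proof.* Fix $\gamma\in(2,\min(3,\nu))$, and put $a=(\gamma-2)/(\nu-2)$ and $\ell=\log(1/t)$. Jensen's inequality gives $\sum\mathrm E|w_i\zeta_i|^\gamma\le Ct^a$.

Let $z=\max(x,\sqrt\ell)$ and $y=\epsilon z$, where $\epsilon>0$ is a small constant. Define $E_i=\{|w_i\zeta_i|>y\}$, $\xi_i=w_i\zeta_i1_{E_i^c}$ and $W'=\sum\xi_i$. The tail assumption gives
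$$\pi:=\sum\Pr(E_i)\le Ctz^{-\nu},\qquad \sum|\mathrm E\xi_i|+|\operatorname{var}W'-1|\le Ct.$$
We claim that
$$\Pr(W'\ge x)=\bar\Phi(x)\{1+O(t^c)\}+O(t^2z^{-2\nu}).\tag{2.3}$$
For $x\le1$, this is the Berry–Esseen theorem with moments of order $\gamma$.

For $1<x\le3\sqrt\ell$, we use Proposition 4.5 of [5]. It states that independent, bounded, centered variables $\xi_i'$ with total variance 1 satisfy, for $x\ge0$,
$$\frac{\Pr(\sum\xi_i'\ge x)}{\bar\Phi(x)}=1+O(1)(1+x^3)\Gamma e^{4x^3\Gamma},\qquad \Gamma=\sum\mathrm E|\xi_i'|^3e^{x|\xi_i'|}.$$
Standardizing $W'$ changes the threshold to $x\{1+O(t)\}$, and hence changes $\bar\Phi(x)$ by a factor $1+O(t\ell)$. The standardized summands are bounded by $3y$. Thus $\Gamma\le Cy^{3-\gamma}t^ae^{36\epsilon\ell}\le Ct^{a/2}$, and (2.3) follows.

For $x>3\sqrt\ell$, put $\Lambda=\log(x^\nu/t)$ and $r=4\Lambda/x$. For small $t$ we have $\Lambda\le x^2/4$, so $r\le x$. The inequality $e^u\le1+u+u^2/2+|u|^\gamma e^{|u|}$ gives
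$$\log\mathrm Ee^{rW'}\le Crt+r^2/2+Cr^\gamma e^{4\epsilon\Lambda}t^a\le r^2/2+C,$$
because $r^\gamma e^{4\epsilon\Lambda}t^a\le Cx^{5\epsilon\nu-\gamma}t^{a-5\epsilon}$. Hence both $\Pr(W'\ge x)$ and $\bar\Phi(x)$ are $O(e^{-2\Lambda})$. This proves (2.3). Part (a) follows, since $\Pr(W\ne W')\le\pi$.

In (b), the range $x\le\sqrt\ell$ is covered by (a), because $t=o(\bar\Phi(x))$ there. Let $x>\sqrt\ell$. Independence and Chebyshev's inequality give $\Pr(W'\ge x,E_i)\le C\Pr(E_i)/x^2$. By Bonferroni's inequalities,
$$\Pr(W\ge x)-\Pr(W'\ge x)=\sum_i\Pr(W\ge x,E_i)+O(\pi^2+\pi/x^2).$$
Since $\Pr(|W-w_i\zeta_i|>\sqrt x)\le1/x$, the $i$-th summand lies between
$$(1-1/x)\Pr(w_i\zeta_i\ge x+\sqrt x)\quad\text{and}\quad\Pr(w_i\zeta_i\ge x-\sqrt x)+\Pr(E_i)/x.$$
Both bounds equal $(1+o(1))\kappa|w_i|^\nu x^{-\nu}$, which proves (b).

In (c), weak convergence settles the case where $x$ stays bounded above, so let $x\to\infty$. Write $J=t^{1/\nu}Y$. A lower bound of the required form is
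$$\bar\Phi(x)+\Pr(|g|\le\sqrt x)\Pr(J\ge x+\sqrt x).$$
Splitting the range of $J$ at $u_0=t^{1/(2\nu)}$, $x/10$ and $x-\sqrt x$ gives the upper bound
$$\bar\Phi(x-u_0)+t^{1/2}\bar\Phi(0.9x)+10^\nu tx^{-\nu}\bar\Phi(\sqrt x)+t(x-\sqrt x)^{-\nu}.$$
The first term is $(1+o(1))\bar\Phi(x)$ if $x\le u_0^{-1/2}$, and is $o(tx^{-\nu})$ otherwise. The second is $o(\{tx^{-\nu}\bar\Phi(x)\}^{1/2})$, and the third is $o(tx^{-\nu})$. □

**Lemma 3.** *Under (M$_\nu$), there is a constant $C_1$ such that, for all $z\ge1$,*
$$\Pr(|Q_j|>C_1zLf/n)\le\frac3{qn}+Cn^{1-\nu/2}\frac{\operatorname{tr}\Sigma_j^\nu}{f^\nu}z^{-\nu}.$$

*Proof.* Denote the last term, without its constant, by $\eta$. In lexicographic order, $Q_j=\sum_{i,k}y_{ik}Z_{jik}$ is a sum of martingale differences, where
$$y_i=\frac{2}{n_j(n_j-1)}\Sigma_j\sum_{i'<i}Z_{ji'}.$$
Its predictable variation is $\sum_i\|y_i\|^2$.

The inequality of Einmahl and Li [9] states that the partial sums $H_l$, $l\le l_0$, of independent centered vectors $\xi_l$ satisfy
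$$\Pr\big(\max_l\|H_l\|\ge2\mathrm E\|H_{l_0}\|+u\big)\le\exp\Big(-\frac{u^2}{3\|\operatorname{cov}H_{l_0}\|}\Big)+Cu^{-\nu}\sum_l\mathrm E\|\xi_l\|^\nu.$$
Apply it to the columns of $\Sigma_j$ multiplied by the components $Z_{jik}$, with $u=Cz\sqrt{Ln}\,f$. Since $\sum_k(\Sigma_j^2)_{kk}^{\nu/2}\le\operatorname{tr}\Sigma_j^\nu$, the predictable variation is at most $v=Cz^2Lf^2/n^2$ outside an event of probability $e^{-L}+C\eta$.

Rosenthal's inequality gives $\sum_{i,k}\mathrm E|y_{ik}Z_{jik}|^\nu\le Cn^{1-3\nu/2}\operatorname{tr}\Sigma_j^\nu$. So all increments have modulus at most $y=zf/n$ outside an event of probability $C\eta$.

By Freedman's inequality [10], the probability that both bounds hold and $|Q_j|\ge x$ is at most $2\exp\{-x^2/(2v+2xy)\}$. For $x=C_1zLf/n$ with $C_1$ large, this is at most $2e^{-L}$. □

The next lemma controls the test observation for all classes at once. Its cost in $q$ is only logarithmic, despite the heavy tails. Put
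$$\Delta=\max_j\big|\,\|u_j\|^2/\beta_j^2-1\big|.$$

**Lemma 4.** *Under (M$_\nu$),*
$$\mathrm E\|B_jZ_0\|_\nu^\nu\le C\theta^{\nu/2}f^\nu,\qquad \mathrm E\max_j\|B_jZ_0\|_\nu^\nu\le C(m\theta)^{\nu/2}f^\nu.$$
*If $m\theta\le1$, then also $\mathrm E\Delta\le C\sqrt{m\theta}$.*

*Proof.* Let $Z_0'$ be an independent copy of $Z_0$, and put $u_j'=b_j+B_jZ_0'$ and $D=\operatorname{diag}(|Z_{0k}-Z_{0k}'|)$. Let $\varepsilon$ be a vector of independent random signs. Swapping coordinates shows that $(Z_0+Z_0',Z_0-Z_0')$ has the same law as $(Z_0+Z_0',D\varepsilon)$.

The Lieb–Thirring inequality (see [4]) states that $\operatorname{tr}(DMD)^r\le\operatorname{tr}(D^{2r}M^r)$ for $r\ge1$. Therefore $H:=\operatorname{tr}(DMD)^{\nu/2}$ satisfies
$$\mathrm EH\le C\theta^{\nu/2}f^\nu.$$

Given $D$, the inequalities of Minkowski and Khintchine yield, for $r\ge1$,
$$\big(\mathrm E_\varepsilon\|B_jD\varepsilon\|_\nu^{\nu r}\big)^{1/r}\le(\nu r)^{\nu/2}\sum_k(B_jD^2B_j^\top)_{kk}^{\nu/2}\le(\nu r)^{\nu/2}H.$$
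The last step holds because $B_jD^2B_j^\top$ has the same eigenvalues as $DB_j^\top B_jD\preceq DMD$. By Jensen's inequality, we may replace $Z_0$ by $Z_0-Z_0'$ in the first two assertions. They follow by taking $r=1$ and $r=m$, since $q^{1/m}\le e$.

Next, $\|u_j\|^2-\|u_j'\|^2=(u_j+u_j')^\top B_j(Z_0-Z_0')$ and $\|B_jD\|\le H^{1/\nu}$. Jensen's inequality and the maximal inequality for sums of random signs give
$$\mathrm E\Delta\le\sqrt{2m}\,\mathrm E\Big[H^{1/\nu}\max_j\frac{\|u_j+u_j'\|}{\beta_j^2}\Big]\le C\sqrt{m\theta}\,(1+\mathrm E\Delta)^{1/2}.$$
Here we used $\beta_j\ge cf$, $\|u_j\|^2\le\beta_j^2(1+\Delta)$ and the Cauchy–Schwarz inequality. Since $\mathrm E\Delta$ is finite, the last assertion follows. □

**Lemma 5.** *Under (M$_\nu$),*
$$d(T^\circ,G)\le C\{(m^5\alpha)^{1/4}+(m^3\theta)^{1/4}+(m/n)^{1/2}\}.$$

*Proof.* We may assume that each of the three terms is at most 1. Nazarov's inequality [7, Lemma A.1] states that moving every threshold by at most $\epsilon$ changes an orthant probability of $G$ by at most $C\epsilon\sqrt m$.

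Let $G'$ be $G$ with $g_0$ replaced by $Z_0$, and let $0<\epsilon\le1$. The smooth maximum of [6] provides a function between the indicators of two orthants whose thresholds differ by $\epsilon$. The absolute values of its partial derivatives of order $r=2,3$ sum to at most $C(m/\epsilon)^r$. Its second-order Taylor remainder at an increment $w$ is therefore at most $C(m\|w\|_\infty/\epsilon)^\gamma$, where $\gamma=\min(\nu,3)$. Replacing the components of $Z_0$ by those of $g_0$, one at a time, gives
$$d(G',G)\le C\{\epsilon\sqrt m+(m/\epsilon)^\gamma\alpha\}.$$
The choice $\epsilon\sqrt m=(m^5\alpha)^{1/4}$ gives the first term.

By (B1) and (B2), $|v_j-s_j|\le s_j(\Delta+C/n)$. Hence $\mathrm E\|T^\circ-G'\|_\infty\le C\sqrt m(\mathrm E\Delta+1/n)$, and Markov's inequality gives
$$d(T^\circ,G)\le d(G',G)+C\epsilon\sqrt m+C\sqrt m(\mathrm E\Delta+1/n)/\epsilon$$
for every $\epsilon>0$. Optimize over $\epsilon$ and apply Lemma 4. □

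### 2.3. Asymptotic normality with a growing number of classes

**Theorem 1.** *Assume (B1), (B2) and (M$_\nu$) for some $\nu>2$. Then, for all $p\ge1$ and $q\ge2$,*
$$d(T,G)\le C\left\{\frac{q\tau}{\log^{\nu/2}(2+1/\tau)}+\Big(\frac1n+\theta+\alpha\Big)^c\log q\right\}.\tag{2.4}$$

*Proof.* Put $\eta=1/n+\theta+\alpha$. It suffices to prove (2.4) with second term $m^C\eta^c$, because $d\le1$ and $\min(1,m^C\eta^c)\le m\eta^{c/C}$ for $C\ge1$.

We may assume that both terms are small. Then $m^3\theta\le1$, $\tau\le Cn^{1-\nu/2}$, and $L^{3/2}n^{-1/4}$ is small. Moreover,
$$q\tau\le Cm^{\nu/2},\tag{2.5}$$
since either $q\tau\le1$ or $1/\tau<q$.

Given $Z_0$ with $\Delta\le1/2$, we have $-V_j/v_j=W_j-Q_j/v_j$. Here $W_j=2u_j^\top\bar Z_j/v_j$ is a sum as in Lemma 2, with
$$t_j=n_j^{1-\nu/2}\,\|u_j\|_\nu^\nu/\|u_j\|^\nu\le n_j^{1-\nu/2}.\tag{2.6}$$
Lemma 4 gives
$$\mathrm E[t_j;\Delta\le1/2]\le C\tau,\qquad \mathrm E[\max_jt_j;\Delta\le1/2]\le Cm^{\nu/2}\tau.$$
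The event $\mathcal E=\{\Delta\le1/2,\ \max_jt_j\le\sqrt\tau\}$ therefore satisfies
$$\Pr(\mathcal E^c)\le C\sqrt{m\theta}+Cm^{\nu/2}\sqrt\tau.$$

On $\mathcal E$ we have $v_j\ge cf/\sqrt n$. Since $Q_j$ is independent of $Z_0$, Lemma 3 with $z=n^{1/4}$ gives
$$\Pr(|Q_j|>\epsilon v_j\mid Z_0)\le3/(qn)+C\tau n^{-\nu/4},\qquad \epsilon=CLn^{-1/4}.$$
Treating $x\le2\sqrt L+1$ and larger $x$ separately, we also have
$$|\bar\Phi(x\pm\epsilon)-\bar\Phi(x)|\le C\epsilon\sqrt L\,\bar\Phi(x)+e^{-L}.$$
Now apply Lemma 2(a) at $x\pm\epsilon$. On $\mathcal E$, for every $j$ and $x$,
$$|\Pr(-V_j\ge v_jx\mid Z_0)-\bar\Phi(x)|\le C(n^{-c}+\epsilon\sqrt L)\bar\Phi(x)+C\Big\{\frac{t_j}{\log^{\nu/2}(1/\tau)}+\frac1{qn}+\frac{\tau}{n^{\nu/4}}\Big\}.\tag{2.7}$$

By (2.1), the conditional probability of $\{T>-x\}$ given $(Z_0,V_1)$ is a product over $j\ge2$. Lemma 1 and (2.7) let us replace these $V_j$ by $v_jg_j$. After this replacement, the event restricts $V_1$ to a half-line determined by the other variables. So (2.7) also lets us replace $V_1$ by $v_1g_1$. Taking expectations gives
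$$d(T,T^\circ)\le\Pr(\mathcal E^c)+C\Big\{n^{-c}+\epsilon\sqrt L+\frac{q\tau}{\log^{\nu/2}(1/\tau)}+\frac{q\tau}{n^{\nu/4}}\Big\}.$$
Together with (2.5) and Lemma 5, this proves the theorem. □

**Remark 1.** Theorem 1 contains Theorem 1 of [17]. Fix $q$, and take $\nu=4$ and $M=\sum_jB_j^\top B_j$. Conditions (A1) and (A2) of [17] imply (B1), (B2) and $n\to\infty$. Their condition (A3) gives
$$\theta\le f^{-2}\sum_j[\operatorname{tr}\{(\Sigma_1\Sigma_j)^2\}]^{1/2}\to0,\qquad \alpha\le\sum_{j\ge2}\|a_j\|_4^2\|a_j\|/\sigma_j^3\to0,$$
and then $\tau=O(1/n)$. Here we read the last part of (A3) in its scale-invariant form $\|a_j\|_4^4=o(\|a_j\|^4)$. The assumption in (A2) that $\|a_j\|$ and $\|b_j\|$ are comparable is not needed.

In the situation of (2.2), the first term of (2.4) has order $q/\{(np)^{\nu/2-1}\log^{\nu/2}(np)\}$. Section 3.1 shows that this order is attained.

### 2.4. The asymptotic distribution beyond the normal range

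Let $p\to\infty$. In addition to (B1) and (B2), we assume the following.

(C1) All components have one fixed law, with $u^\nu\Pr(Z>u)\to\kappa$ and $u^\nu\Pr(Z<-u)\to\kappa$ as $u\to\infty$, where $\nu>2$ and $0<\kappa<\infty$.

(C2) $p^{1/c_0}\le n\le p^{c_0}$ and $q\le p^{c_0}$.

(C3) $p\lambda^2\le c_0f^2$.

(C4) $\alpha_\gamma\log^5q\to0$ for some fixed $\gamma\in(2,3]$ with $\gamma<\nu$.

The constant $c_0$ is arbitrary, so (C2) allows any polynomial growth of $q$. Under (C1), condition (M$_{\nu'}$) holds for every $\nu'\in(2,\nu)$, but (M$_\nu$) fails.

Define
$$\omega_j=\|b_j\|_\nu^\nu+2\kappa\log p\sum_{k,l}|(B_j)_{kl}|^\nu,\qquad h_j=\kappa n_j\Big(\frac2{n_j\sigma_j}\Big)^\nu\omega_j.$$
Let $Y_2,\dots,Y_q$ be independent Fréchet variables as in Lemma 2(c), independent of everything else, and put $J_j=h_j^{1/\nu}Y_j$.

**Theorem 2.** *Under (B1), (B2) and (C1)–(C4), $d(T,G-J)\to0$. Equivalently,*
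$$\sup_x\Big|\Pr(T>-x)-\mathrm E\exp\Big\{-\sum_{j=2}^qh_j(G_j+x_j)_+^{-\nu}\Big\}\Big|\to0,$$
*where $y_+=\max(y,0)$ and $0^{-\nu}=\infty$.*

Neither $T$ nor $h_j$ changes when the data are rescaled, so in the proofs we take $\lambda=1$. Then $f^2\asymp p$ and $\|B_j\|\le1$. Since $\Sigma_j^{1/2}\succeq\Sigma_j$, we have $\operatorname{tr}B_j\ge\operatorname{tr}(\Sigma_j\Sigma_1)\ge cp$. Hölder's inequality applied to the diagonal, together with $\|B_j\|_F^2\le p$, gives
$$cp\le\sum_{k,l}|(B_j)_{kl}|^\nu\le p.\tag{2.8}$$

The intensity of large training components in class $j$ depends on the test observation through $\|u_j\|_\nu^\nu$. This variable has infinite mean. The following lemma shows that it nevertheless has a deterministic equivalent, simultaneously for all classes.

**Lemma 6.** *Under the assumptions of Theorem 2, $\max_j|\,\|u_j\|_\nu^\nu/\omega_j-1|\to0$ in probability.*

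*Proof.* Fix $0<\eta<(1-2/\nu)/8$ and put $A=p^{(1-\eta)/\nu}$. Write $Z_0=Z'+Z''$, where $Z_l''=Z_{0l}1\{|Z_{0l}|>A\}$, and let $\xi=Z'-\mathrm EZ'$. By (C1),
$$\|B_j\mathrm EZ'\|_\nu\le C\sqrt p\,A^{1-\nu}=o(p^{1/\nu}),\qquad \mathrm E|\xi_1|^\nu=(1+o(1))\,2\kappa(1-\eta)\log p.$$

*The truncated part.* For every $\epsilon>0$ there is $C_\epsilon$ such that
$$\big||x+y|^\nu-|x|^\nu-\nu x|x|^{\nu-2}y-|y|^\nu\big|\le\epsilon|y|^\nu+C_\epsilon|x|^{\nu-2}y^2.$$
This follows from continuity when $|x/y|$ is small, and from Taylor's formula otherwise.

Apply this inequality successively to the summands of $H_k=b_{jk}+\sum_l(B_j)_{kl}\xi_l$. The linear terms have mean zero, the variances sum to at most 1, and every partial sum has $\nu$-th absolute moment at most $\mathrm E|H_k|^\nu$. Put
$$N_j=\|b_j+B_j\xi\|_\nu,\qquad \omega_j'=\|b_j\|_\nu^\nu+\mathrm E|\xi_1|^\nu\sum_{k,l}|(B_j)_{kl}|^\nu.$$
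Summing over $k$ and using Hölder's inequality gives
$$|\mathrm EN_j^\nu-\omega_j'|\le\epsilon\omega_j'+C_\epsilon p^{2/\nu}(\mathrm EN_j^\nu)^{1-2/\nu}.$$
By (2.8), $\omega_j'\ge cp\log p$. Hence $\mathrm EN_j^\nu=(1+o(1))\omega_j'$ uniformly in $j$. Also $1-\eta-o(1)\le\omega_j'/\omega_j\le1+o(1)$.

The variable $N_j$ is a convex 1-Lipschitz function of independent variables, each lying in an interval of length $2A$. Talagrand's inequality [15] gives $\Pr(|N_j-\operatorname{med}N_j|>u)\le4\exp\{-u^2/(16A^2)\}$. By (C2),
$$\max_j|N_j-(\mathrm EN_j^\nu)^{1/\nu}|=O_P(A\sqrt{\log p})=o_P(p^{1/\nu}).$$

*The large components.* Write $B_j=B_j'+B_j''$, where $B_j'$ retains the entries of modulus greater than $p^{-1/8}$. Each column of $B_j''$ has $\ell_\nu$ norm at most $p^{-(1-2/\nu)/8}$, and $\mathrm E\|Z''\|_1\le Cp^{\eta+1/\nu}$. Hence $\max_j\|B_j''Z''\|_\nu=o_P(p^{1/\nu})$.

Each row of $B_j'$ has at most $p^{1/4}$ nonzero entries, and $\Pr(Z_l''\ne0)\le p^{-1/2}$ for large $p$. A given row therefore meets $k_0$ or more nonzero components of $Z''$ with probability at most $p^{-k_0/4}$. Fix an integer $k_0>4(1+c_0)$. With probability tending to one, none of the $pq$ rows does so. Since the columns of $B_j'$ have $\ell_\nu$ norm at most 1, we then have
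$$\max_j\|B_j'Z''\|_\nu^\nu\le k_0^{\nu-1}\|Z''\|_\nu^\nu.$$

With probability tending to one, no component of $Z_0$ exceeds $(p\log p)^{1/\nu}$ in modulus. The components below this level contribute at most $Cp(\eta\log p+\log\log p)$ to $\|Z''\|_\nu^\nu$ in expectation. Thus
$$\Pr(\|Z''\|_\nu^\nu>\sqrt\eta\,p\log p)\le C\sqrt\eta+o(1),$$
where $C$ and $k_0$ do not depend on $\eta$.

Combine the estimates by the triangle inequality, use $\omega_j\ge cp\log p$, and let $\eta\downarrow0$. □

*Proof of Theorem 2.* Apply Lemmas 4 and 5 with $\gamma$ in place of $\nu$ and with $M=I$, so that $\theta\le Cp^{2/\gamma-1}$. They give $\Delta\to0$ in probability and $d(T^\circ,G)\to0$. Conditioning on $J$ shows that $d(T^\circ-J,G-J)\to0$. It remains to compare $T$ with $T^\circ-J$.

We condition on $Z_0$. By Lemma 6, we may restrict to events of probability tending to one on which $\Delta\le1/2$ and $\|u_j\|_\nu^\nu=(1+o(1))\omega_j$ uniformly in $j$. The numbers $t_j$ in (2.6) then satisfy
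$$(n_jp)^{1-\nu/2}\le t_j\le n_j^{1-\nu/2},\qquad \kappa t_j=(1+o(1))\,h_j(\sigma_j/v_j)^\nu\quad(j\ge2).\tag{2.9}$$
The first two inequalities also hold for $j=1$. We claim that, uniformly in $j\ge1$ and $x$,
$$\Pr(-V_j\ge v_jx\mid Z_0)=(1+o(1))\Psi_{\kappa t_j}(x)+O\{1/(qn)\}.\tag{2.10}$$

For $x>\sqrt{qn}$, both the probability and $\Psi_{\kappa t_j}(x)$ are $O(x^{-2})$, which suffices.

For $x\le\sqrt{qn}$, apply Lemma 3 with moment order $\nu'\in(2,\nu)$ and $z=n^{1/4}\bar x$. With $\epsilon=CLn^{-1/4}$, it gives
$$\Pr(|Q_j|>\epsilon\bar xv_j\mid Z_0)\le\frac3{qn}+Cn^{-1/2}(\sqrt{np}\,\bar x)^{\nu-\nu'}\,t_j\bar x^{-\nu}.$$
By (C2), the last term is $o(t_j\bar x^{-\nu})$ if $\nu'$ is fixed close enough to $\nu$.

Furthermore, $\Psi_{\kappa t_j}(x\pm\epsilon\bar x)=(1+o(1))\Psi_{\kappa t_j}(x)$. Indeed, for $x\le\log p$ the normal tail changes by a factor $\exp\{O(\epsilon\bar x^2)\}\to1$. For $x>\log p$, (2.9) gives $\bar\Phi(x/2)=o(t_jx^{-\nu})$. Lemma 2(b), applied to $W_j$ at $x\pm\epsilon\bar x$, now proves (2.10).

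By (2.9) and Lemma 2(c), for $j\ge2$,
$$\Pr(-v_jg_j+\sigma_jJ_j\ge v_jx\mid Z_0)=(1+o(1))\Psi_{\kappa t_j}(x).$$
Lemma 1 therefore lets us replace all $V_j$, $j\ge2$, by $v_jg_j-\sigma_jJ_j$ at a total cost of $o(1)$. Finally, since $t_1\to0$, (2.10) lets us replace $V_1$ by $v_1g_1$, as in the proof of Theorem 1. Thus $d(T,T^\circ-J)\to0$. □

Theorem 2 gives a necessary and sufficient condition for normality. It holds for each sequence of populations satisfying the assumptions, rather than only in the worst case.

**Corollary 1.** *In addition to the assumptions of Theorem 2, let $\max_j\|a_j\|^2=O(f^2/n)$ and $\max_j\|b_j\|_\infty=O(\lambda)$. Put $\Theta=q/(np\log p)^{\nu/2-1}$. Then, with constants depending also on these two bounds,*
$$1-e^{-c\Theta}-o(1)\le d(T,G)\le C\Theta+o(1).$$
*In particular, $d(T,G)\to0$ if and only if $\Theta\to0$, and $d(T,G)\to1$ if $\Theta\to\infty$.*

*Proof.* With $\lambda=1$, we have $\sigma_j^2\asymp s_j^2\asymp p/n$ and $h_j\asymp(np)^{1-\nu/2}\log p$. Hence $\sum_jh_j\asymp\Theta\log^{\nu/2}p$. By Theorem 2, it suffices to bound $d(G-J,G)$.

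Splitting at $x=\log^{1/2}(1/t)$ shows that $t\bar x^{-\nu}\le o(1)\bar\Phi(x)+t/\log^{\nu/2}(1/t)$ as $t\to0$. The upper bound follows from Lemmas 1 and 2(c), applied conditionally on $(g_0,g_1)$.

For the lower bound, give all thresholds the value $x=2\sqrt{\log(pq)}$. Then $\Pr(\|G\|_\infty<x)\to1$, whereas
$$\Pr(G_j-J_j>-x\text{ for all }j)\le\exp\Big\{-(2x)^{-\nu}\sum_jh_j\Big\}+o(1).\qquad\square$$

### 2.5. Approximation of the misclassification probability

Let $\rho_j=\|\delta_j\|^2/\sigma_j$, so that $e_1=1-\Pr(T>-\rho)$. The normal approximation of [17], written with the exact covariance matrix, and its corrected version are
$$\tilde e_1=1-\Pr(G>-\rho),\qquad e_1^*=1-\mathrm E\exp\Big\{-\sum_{j=2}^qh_j(G_j+\rho_j)_+^{-\nu}\Big\}.$$
We always have $e_1^*\ge\tilde e_1$.

**Corollary 2.** (i) *Under the assumptions of Theorem 1, $|e_1-\tilde e_1|$ is at most the right side of (2.4).*

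(ii) *Under the assumptions of Theorem 2, $e_1-e_1^*\to0$.*

(iii) *If the assumptions of Theorem 2 hold and $\min_j\rho_j\ge2\sqrt{\log(pq)}$, then $\tilde e_1\to0$, while*
$$e_1=1-\exp\Big\{-2^\nu\kappa\sum_{j=2}^q\frac{\omega_j}{n_j^{\nu-1}\|\delta_j\|^{2\nu}}\Big\}+o(1).$$

*Proof.* Parts (i) and (ii) follow by taking $x=\rho$.

In (iii), the event $\|G\|_\infty\le\sqrt{3\log(pq)}$ has probability tending to one, so $\tilde e_1\to0$. On this event, $|(1+G_j/\rho_j)^{-\nu}-1|\le C|G_j|/\rho_j$. Markov's inequality gives
$$\sum_jh_j(G_j+\rho_j)^{-\nu}=(1+o_P(1))\sum_jh_j\rho_j^{-\nu}.$$
The formula follows from (ii), because $\sup_{y\ge0}|e^{-y(1+\epsilon)}-e^{-y}|\to0$ as $\epsilon\to0$. □

## §3. Examples

In both examples, $\Sigma_j=I_p$ and $n_j=n$ for all $j$.

### 3.1. Optimality of the first term in Theorem 1

Let all means be equal, and put $N=np$. With $M=I$, we have $\alpha=0$, $\theta=p^{2/\nu-1}$ and $\tau=2N^{1-\nu/2}$.

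**Proposition 1.** *Let $\nu>2$. For every sufficiently large $N$, there is a symmetric component law, depending on $N$, with variance 1 and $\mathrm E|Z|^\nu\le2$, such that for all $q\ge2$,*
$$d(T,G)\ge c\min\Big\{1,\frac q{N^{\nu/2-1}\log^{\nu/2}N}\Big\}.$$

*Proof.* Put $x=\sqrt{\nu\log N}$ and $A=(x+3)\sqrt{12N}$. Let $Z$ be symmetric, with $|Z|=A$ with probability $A^{-\nu}$ and $|Z|=b$ otherwise. For large $N$, we can choose $b\in[1/2,1]$ to make the variance 1. Then $\mathrm E|Z|^\nu\le2$. Call a component large if its modulus is $A$.

Put $\pi=NA^{-\nu}\asymp N^{1-\nu/2}\log^{-\nu/2}N$. We use only $r=\min(q-1,\lfloor1/\pi\rfloor)$ competing classes, sending the other thresholds to infinity. With probability at least $cr\pi$, neither the test observation nor class 1 has a large component, and one of these $r$ classes has exactly one.

Condition on all moduli in this event, and let $Z_{jik}=\varepsilon A$ be such a component. By (2.1),
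$$U_{j1}=\varepsilon AH+H',\qquad H=-\frac2nZ_{0k}+\frac2{n(n-1)}\sum_{i'\ne i}Z_{ji'k},$$
where the sign $\varepsilon$ is independent of $(H,H')$. By symmetry, $\Pr(\varepsilon H\le-1/n)\ge1/4$.

The variable $H'$ is a combination of orthogonal monomials in components of modulus at most 1. Hence $\mathrm EH'^2\le\sigma_j^2\le12p/n$, and $\Pr(H'>3\sigma_j)\le1/9$. So, with conditional probability at least $1/4-1/9$,
$$U_{j1}\le-A/n+3\sigma_j\le-x\sigma_j.$$

Therefore some selected $T_j$ is at most $-x$ with probability at least $cr\pi$. The corresponding probability for $G$ is at most $rN^{-\nu/2}=o(r\pi)$. □

### 3.2. Student's $t$ components

Let the components be standardized $t_\nu$ variables, which satisfy (C1), and assume (C2). Let every coordinate of $\delta_j$, $j\ge2$, equal $\pm\sqrt{D/p}$, where $0<D\le p$. Then $\|\delta_j\|^2=D$ and $\alpha_\gamma\le p^{1-\gamma/2}$, so (C3) and (C4) hold. Also $\sigma_j^2\le6D+12p/n$ and $\omega_j\sim2\kappa p\log p$.

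Suppose that $D\ge C\{\log p+(p\log p/n)^{1/2}\}$ with $C$ large. Corollary 2(iii) gives $\tilde e_1\to0$ and
$$e_1=1-\exp\Big\{-\frac{2^{\nu+1}\kappa^2(q-1)\,np\log p}{(nD)^\nu}\Big\}+o(1).$$
In this range, $e_1\to0$ if and only if $nD/(qnp\log p)^{1/\nu}\to\infty$.

For example, take $n=\lceil\sqrt p\rceil$ and $D=p^{0.3}$. If $\nu=3$ and $q=p$, then $\tilde e_1\to0$ but $e_1\to1$. The same happens for $\nu=5$ and $q=p^3$, where the fourth moments required in [17] are finite.

## §4. Conclusion

For the independent-component model with comparable sample sizes and covariance matrices, we extended the joint normality theorem of [17] to a finite-sample bound for any number of classes under $\nu>2$ moments. The term of this bound that is polynomial in $q$ has optimal order. Under (C1)–(C4), we also found the asymptotic distribution on both sides of the critical number of classes. Beyond that number, single large components in the competing training samples contribute to the misclassification probability, and the Fréchet term accounts for them.

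We have not optimized the exponent $c$ in (2.4). The approximations are expressed in population parameters, and we do not prove consistency of their plug-in versions for growing $q$.
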